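\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RH}{\mathcal{RH}}
\newcommand{\RUR}{\mathit{RUR_{NC}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Tractability of the\\ Regular Horn Non-Clausal Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imaz extended the Horn restriction to the non-clausal (NC) formulas of regular many-valued logic, whose truth-values are totally ordered, and showed that satisfiability is polynomial for the resulting class $\RH$. His argument goes through the completeness of a seven-rule calculus, $\RUR$. We give a simpler proof.

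Firstly, we observe that once the negative literals of a formula in $\RH$ are replaced by constants, all its disjunctions disappear. This alone yields a three-line procedure that decides satisfiability in $O(n^2)$ steps, for trees and DAGs alike, a comparison of truth-values counting as one step. No calculus and no clausal translation is involved.

Secondly, we show by a single count that a constant-free NC formula lies in $\RH$ exactly when its clausal form is Horn.

Thirdly, we recover from two short lemmas that $\RUR$ is complete for $\RH$ and decides it in polynomially many steps.

\medskip
\noindent{\bf Field:} {\em Tractability in Many-Valued Automated Reasoning.}
\end{abstract}

\section{Introduction}

A non-clausal (NC) formula is built from literals by nesting $\wedge$ and $\vee$ freely. In regular many-valued logic the truth-values are totally ordered, and a literal bounds the value of a proposition from below (positive literal) or from above (negative literal). Satisfiability is NP-complete even in clausal form, whereas the regular Horn clausal formulas are tractable \cite{Hahnle96,BHM00}.

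Imaz \cite{Imaz21} carried the Horn restriction over to NC form. His class $\RH$ consists of the formulas in which no disjunction has two disjuncts containing positive literals. Multiplying out such a formula gives a Horn formula, but possibly an exponentially larger one, so tractability is not inherited in this way. The main result of \cite{Imaz21} reads as follows, where we assume that there are at least two truth-values and that they can be compared in polynomial time.

\begin{main}[{\cite[Lemmas 6.7, 6.8 and Proposition 6.9]{Imaz21}}]
\leavevmode
\begin{enumerate}
\item[(A)] The satisfiability problem of $\RH$, called Reg-Horn-NC-SAT, is polynomial, and indeed P-complete.
\item[(B)] Regular Non-Clausal Unit-Resolution, or $\RUR$, refutes exactly the unsatisfiable formulas of $\RH$, and it decides their satisfiability in polynomial time.
\end{enumerate}
\end{main}

In \cite{Imaz21}, (A) is deduced from (B). To learn that $\RH$ is tractable, one must therefore set up seven rewriting rules, prove them sound and complete, bound the length of derivations and implement the inferences.

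Our first and principal contribution is a direct proof of (A). Fix the negative literals at their values under an interpretation. Each disjunction then has at most one non-constant disjunct, so the formula collapses to $\bot$ or to a conjunction of positive literals. These literals tell us which value to raise next. The whole argument is one lemma and one invariant, and it does not depend on whether subformulas are shared.

Our second contribution is a proof in a few lines of the relation between $\RH$ and the Horn class \cite[Theorem 5.9]{Imaz21}. It replaces the three proofs in the Appendix of \cite{Imaz21} by a count borrowed from description logics \cite{HMS05}.

As a third contribution, we prove (B). Here we keep the plan of \cite{Imaz21}, which is to satisfy a formula to which no rule applies. A single lemma that finds either an inference or an explicit model gives both completeness and the cost of each inference.

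We use no result of \cite{Imaz21}. The only fact taken from the literature is the P-hardness of propositional Horn-SAT. The following formula of $\RH$ will serve as an illustration:
\begin{equation}\label{eq:ex}
\{\wedge\ \ P^{\geq .7}\ \ (\vee\ P_{\leq .2}\ \{\wedge\ Q^{\geq .6}\ (\vee\ \{\wedge\ Q_{\leq .4}\ R_{\leq .9}\}\ P^{\geq .9})\})\ \ (\vee\ P_{\leq .8}\ R_{\leq .5})\}.
\end{equation}

Section \ref{sec:back} fixes the notation. Section \ref{sec:tract} defines $\RH$ and proves (A). Section \ref{sec:relate} compares $\RH$ with the Horn and NC classes, and Section \ref{sec:rur} proves (B). Related work, future work and a conclusion close the paper.

\section{Regular Many-Valued Non-Clausal Logic}\label{sec:back}

We adopt the prefix notation of \cite{Imaz21}. Throughout, $\T$ is a totally ordered set of at least two truth-values.

\begin{definition}
For a proposition $X$ and $\alpha\in\T$, $X^{\geq\alpha}$ is a positive literal and $X_{\leq\alpha}$ is a negative literal. The NC formulas are the literals, the conjunctions $\{\wedge\ \varphi_1\ldots\varphi_k\}$ and the disjunctions $(\vee\ \varphi_1\ldots\varphi_k)$, where $k\geq0$ and the $\varphi_i$ are NC formulas. The constants are $\top=\{\wedge\}$ and $\bot=(\vee)$. A clause is a disjunction of literals. A Horn formula is a conjunction of clauses, each with at most one occurrence of a positive literal.
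\end{definition}

\begin{definition}
An interpretation $\I$ maps the propositions into $\T$. It satisfies $X^{\geq\alpha}$ if $\I(X)\geq\alpha$, and $X_{\leq\alpha}$ if $\I(X)\leq\alpha$. The connectives are classical. A model of $\varphi$ is an interpretation satisfying $\varphi$. We write $\I\leq\J$ if $\I(X)\leq\J(X)$ for every $X$.
\end{definition}

\noindent{\bf Least value.} We assume that $\T$ has a least element $0$, and adjoin one otherwise. This does not affect satisfiability: if $\T$ has no least element, it contains a value below all the thresholds of the given formula, and that value satisfies the same literals of the formula as the new $0$.

\medskip
\noindent{\bf Size and cost.} A formula is given as a tree, or as a directed acyclic graph (DAG) in which subformulas are shared. Its size is the number of nodes plus arcs. A comparison of two truth-values counts as one step.

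\medskip
\noindent{\bf Remark.} Definition 2.9 of \cite{Imaz21}, taken literally, reads $X_{\leq\alpha}$ as $\I(X)<\alpha$. We follow the non-strict reading used in the introduction and the rules of that paper. Under the strict reading, Theorem \ref{th:tract} holds with the same proof. So do the results of Section \ref{sec:rur}, once $\alpha>\beta$ is changed to $\alpha\geq\beta$ and $X_{\leq0}$ is written as $\bot$.

\section{The Class $\RH$ and its Tractability}\label{sec:tract}

\begin{definition}[{\cite[Definitions 4.1 and 4.3]{Imaz21}}]
A formula is negative if it contains no positive literal. It is Horn-NC, or HNC, if each disjunction occurring in it has at most one non-negative disjunct. $\RH$ is the class of HNC formulas.
\end{definition}

Membership in $\RH$ is tested in linear time by marking the negative subformulas from the leaves up.

\begin{definition}
The reduct $\varphi^{\I}$ results from $\varphi$ by replacing each negative literal with $\top$ if $\I$ satisfies it, and with $\bot$ otherwise.
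\end{definition}

\begin{lemma}\label{lem:collapse}
If $\varphi\in\RH$ has size $n$, then $\varphi^{\I}$ simplifies in $O(n)$ steps to $\bot$ or to a possibly empty conjunction of positive literals of $\varphi$.
\end{lemma}

\begin{proof}
Propagate the constants from the leaves up, treating each node once. Every negative subformula of $\varphi$ becomes a constant. Hence each disjunction has at most one non-constant disjunct, and it is replaced by $\top$, by $\bot$ or by (a pointer to) that disjunct. What remains is a constant or a nest of conjunctions of positive literals, and one more traversal collects these literals.
\end{proof}

\noindent{\bf Procedure.} Start with $\I(X)=0$ for every $X$, and repeat the following, with $\varphi^{\I}$ simplified as in Lemma \ref{lem:collapse}:
\begin{enumerate}
\item If $\varphi^{\I}$ is $\bot$, answer ``unsatisfiable''.
\item Otherwise, if $\I$ satisfies all the literals of $\varphi^{\I}$, return $\I$.
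\item Otherwise, pick a literal $X^{\geq\alpha}$ of $\varphi^{\I}$ that $\I$ falsifies, and set $\I(X):=\alpha$.
\end{enumerate}

\begin{theorem}\label{th:tract}
Let $\varphi\in\RH$ be given as a tree or DAG of size $n$. The procedure stops within $O(n^2)$ steps. It returns the least model of $\varphi$ if $\varphi$ is satisfiable, and answers ``unsatisfiable'' otherwise.
\end{theorem}

\begin{proof}
The invariant is that $\I\leq\J$ for every model $\J$ of $\varphi$. It holds at the start. While it holds, each negative literal true under $\J$ is true under $\I$. Since $\wedge$ and $\vee$ are monotone, it follows that
\[
\text{every model $\J$ of $\varphi$ satisfies $\varphi^{\I}$.}
\]
Thus the answer in line 1 is correct. In line 3 we have $\J(X)\geq\alpha$, so the invariant is kept. In line 2, $\I$ is a model because $\varphi$ and $\varphi^{\I}$ have the same value under $\I$, and it is the least one by the invariant.

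Line 3 makes a false positive literal of $\varphi$ true, and that literal stays true because values only increase. So there are at most $n+1$ rounds, of $O(n)$ steps each.
\end{proof}

\begin{example}
On formula (\ref{eq:ex}), with $\T=[0,1]$, the rounds are:
\[
\begin{array}{c|l}
(\I(P),\I(Q),\I(R)) & \text{literals of }\varphi^{\I}\\ \hline
(0,\ 0,\ 0) & P^{\geq.7}\\
(.7,\ 0,\ 0) & P^{\geq.7},\ Q^{\geq.6}\\
(.7,\ .6,\ 0) & P^{\geq.7},\ Q^{\geq.6},\ P^{\geq.9}\\
(.9,\ .6,\ 0) & P^{\geq.7},\ Q^{\geq.6},\ P^{\geq.9}
\end{array}
\]
The last row is the least model. If $R_{\leq.5}$ is changed to $Q_{\leq.5}$, the last reduct becomes $\bot$ and the formula is unsatisfiable. \qed
\end{example}

\begin{corollary}\label{cor:pc}
If truth-values can be compared in polynomial time, then Reg-Horn-NC-SAT is P-complete.
\end{corollary}

\begin{proof}
It is in P by Theorem \ref{th:tract}. Satisfiability of propositional Horn formulas is P-hard under logarithmic-space reductions \cite{JL76,DEGV01}. Fix $a<b$ in $\T$, and translate $x$ as $X^{\geq b}$ and $\neg x$ as $X_{\leq a}$. The result is in $\RH$. A classical model gives a regular one with values $a$ and $b$. A regular model $\I$ gives a classical one, in which $x$ is true iff $\I(X)\geq b$.
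\end{proof}

This proves part (A) of the Main Theorem.

\medskip
\noindent{\bf Remark.} The proof of Theorem \ref{th:tract} hardly uses that $\T$ is a chain. It holds for any join-semilattice with a least element, and for negative literals expressing any downward-closed condition on a proposition. Line 3 then sets $\I(X)$ to the join of $\I(X)$ and $\alpha$, and a join or a literal test counts as one step.

\section{Relating $\RH$ to the Horn and NC Classes}\label{sec:relate}

The count below is the propositional core of the one that defines Horn-$\mathcal{SHIQ}$ in \cite{HMS05}.

\begin{definition}
Let $p$ be $1$ on positive literals and $0$ on negative literals and constants, and for $k\geq1$ let
\[
p(\{\wedge\ \varphi_1\ldots\varphi_k\})=\max_i p(\varphi_i),\qquad
p((\vee\ \varphi_1\ldots\varphi_k))=\sum_i p(\varphi_i).
\]
\end{definition}

\begin{lemma}\label{lem:p}
An NC formula $\varphi$ is in $\RH$ iff $p(\varphi)\leq1$.
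\end{lemma}

\begin{proof}
The count $p$ vanishes exactly on negative formulas, and it does not grow on passing to a subformula. So a disjunction with two non-negative disjuncts forces $p(\varphi)\geq2$. If there is no such disjunction, each sum has at most one non-zero term, and $p(\varphi)\leq1$ by induction.
\end{proof}

\begin{definition}
The clausal form $cl(\varphi)$ of a constant-free formula $\varphi$ is obtained by distributing $\vee$ over $\wedge$ and regrouping, until a conjunction of clauses is reached. Repeated literals are not merged.
\end{definition}

\begin{theorem}
A constant-free NC formula $\varphi$ is in $\RH$ iff $cl(\varphi)$ is Horn.
\end{theorem}

\begin{proof}
Regrouping preserves $p$, and so does distribution, because $a+\max_i b_i=\max_i(a+b_i)$. Hence $p(\varphi)=p(cl(\varphi))$, which is the largest number of positive literal occurrences in a clause of $cl(\varphi)$. Now apply Lemma \ref{lem:p}.
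\end{proof}

Since $cl(\varphi)$ is equivalent to $\varphi$, every constant-free HNC formula is equivalent to a Horn formula. Conversely, every Horn formula is HNC.

\section{Non-Clausal Unit-Resolution}\label{sec:rur}

As in \cite{Imaz21}, the calculus works on a conjunction. Any other input $\varphi$ is first written as $\{\wedge\ \varphi\}$. A refutation is a derivation of $(\vee)$.

\begin{definition}[{\cite[Definition 6.5]{Imaz21}}]
The calculus $\RUR$ rewrites a conjunction $\psi$ by the following rules.
\begin{center}
\begin{tabular}{lp{11.3cm}}
RUR & If $X^{\geq\alpha}$ is a conjunct of $\psi$ and $\alpha>\beta$, delete from a disjunction a disjunct that is $X_{\leq\beta}$, or that contains $X_{\leq\beta}$ nested in conjunctions only.\\[2pt]
$\vee\bot$ & Delete a disjunct $(\vee)$ from a disjunction.\\[2pt]
$\wedge\bot$ & Replace a conjunction having a conjunct $(\vee)$ by $(\vee)$.\\[2pt]
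$\odot_{k+1}$ & Replace a proper subformula with just one argument by that argument.\\[2pt]
$\odot_{k+n}$ & If a subformula has the same connective as its parent, put its arguments in its place.\\[2pt]
$\bot^\alpha_\beta$ & Replace a conjunction having conjuncts $X^{\geq\alpha}$ and $X_{\leq\beta}$, with $\alpha>\beta$, by $(\vee)$.\\[2pt]
max & Of two conjuncts $X^{\geq\alpha}$ and $X^{\geq\beta}$ of a conjunction, with $\alpha\geq\beta$, delete the second.
\end{tabular}
\end{center}
\end{definition}

The disjunct deleted by RUR is the one called $\mathcal{C}(X_{\leq\beta})$ in \cite{Imaz21}. The last two rules are displayed there for binary conjunctions but applied inside longer ones \cite[Example 6.6]{Imaz21}, and we have stated them as they are applied. Every inference yields a conjunction or $(\vee)$.

\begin{lemma}\label{lem:sound}
Every inference preserves the models of $\psi$, preserves membership in $\RH$, and decreases the number of nodes of the tree.
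\end{lemma}

\begin{proof}
For RUR, an interpretation either falsifies $X^{\geq\alpha}$, and so falsifies the formula before and after the inference, or it falsifies $X_{\leq\beta}$ and with it the deleted disjunct. The other rules are evident equivalences. Each rule deletes an argument, removes a redundant connective or shrinks a subformula to $(\vee)$. So it loses a node and does not increase $p$, and Lemma \ref{lem:p} applies.
\end{proof}

\begin{lemma}\label{lem:progress}
Given a conjunction $\psi\in\RH$ of size $n$, one finds in $O(n)$ steps either a model of $\psi$ or an applicable inference.
\end{lemma}

\begin{proof}
Let $\I(X)$ be the greatest $\alpha$ such that $X^{\geq\alpha}$ is a conjunct of $\psi$, or $0$ if there is none. ``True'' and ``false'' refer to $\I$. The positive literals among the conjuncts of $\psi$ are true, and whenever $X_{\leq\beta}$ is false, $\psi$ has a conjunct $X^{\geq\alpha}$ with $\alpha>\beta$.
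\begin{enumerate}
\item[(a)] If $(\vee)$ occurs in $\psi$, then $\vee\bot$ or $\wedge\bot$ applies.
\item[(b)] If a false negative literal occurs inside a disjunction, then RUR applies to the innermost disjunction around it.
\item[(c)] Otherwise every negative disjunct is true. As $\psi\in\RH$, every disjunction with two or more disjuncts is therefore true. So either $\I$ is a model, or $\psi$ has a false conjunct that is a conjunction, a one-argument disjunction or a negative literal. Then $\odot_{k+n}$, $\odot_{k+1}$ or $\bot^\alpha_\beta$ applies, respectively.
\end{enumerate}
Computing $\I$ and testing the three cases takes a constant number of traversals.
\end{proof}

\begin{theorem}\label{th:rur}
A conjunction $\varphi\in\RH$ is unsatisfiable iff $\RUR$ derives $(\vee)$ from it, and then every maximal derivation ends in $(\vee)$. If $\varphi$ is a tree of size $n$, every derivation has fewer than $n$ inferences, and $\RUR$ decides satisfiability in $O(n^2)$ steps.
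\end{theorem}

\begin{proof}
By Lemma \ref{lem:sound}, derivations have fewer than $n$ inferences and consist of HNC formulas equivalent to $\varphi$. So $(\vee)$ is derived only if $\varphi$ is unsatisfiable. In that case no derived formula has a model, and by Lemma \ref{lem:progress} a derivation can be continued until it reaches $(\vee)$. To decide $\varphi$, apply Lemma \ref{lem:progress} repeatedly, until a model or $(\vee)$ appears.
\end{proof}

This proves part (B) for trees, and it shows that the rule max is dispensable. On a DAG, careless flattening can double the number of arguments at each level, as in $\varphi_{i+1}=\{\wedge\ \varphi_i\ \varphi_i\}$. It suffices to flatten along one path at a time.

\begin{proposition}\label{prop:dag}
Let a conjunction $\varphi\in\RH$ be given as a DAG of size $n$, where rewriting a shared node rewrites all its occurrences. Then $\RUR$ decides satisfiability with $O(n^2)$ inferences and polynomially many steps.
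\end{proposition}

\begin{proof}
Follow the proof of Lemma \ref{lem:progress}. In case (c), the $\odot$ rules replace the arc from the root to a false conjunct by arcs from the root to its arguments. Keeping $\I$ fixed, go on with a false one among these arguments, until a false literal has become a conjunct of the root. This follows one path, so it takes at most $n$ inferences and gives the root at most $n$ new arcs. If the literal is negative, $\bot^\alpha_\beta$ ends the derivation. If it is positive, it is a new conjunct and is never removed, so this happens at most $n$ times.

Each inference of cases (a) and (b) ends the derivation or deletes an arc that does not start at the root, and no such arc is ever created. Altogether there are $O(n^2)$ inferences, on graphs of size $O(n^2)$.
\end{proof}

\section{Related Work}

\noindent{\bf Horn-NC formulas.} The class $\RH$, the calculus and the Main Theorem are due to Imaz \cite{Imaz21}, following his propositional work \cite{ImazProp}. His treatments of possibilistic bases \cite{ImazPoss} and of nested answer set programs \cite{ImazASP} also reach tractability through non-clausal unit-resolution. Earlier, Altamirano and Escalada-Imaz \cite{AE00,Alt07} gave linear algorithms for narrower propositional classes, in which a negative formula is disjoined with a conjunction of propositions.

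Lemma \ref{lem:progress} sharpens the argument of \cite[Lemma 6.7]{Imaz21}. There, an irreducible formula is satisfied by giving $0$ to its unassigned propositions. The remaining values and the closure of $\RH$ under the rules are left implicit, as is the cost of an inference in \cite[Lemma 6.8]{Imaz21}. We know of no earlier proof of (A) by the collapse of Lemma \ref{lem:collapse}.

\medskip
\noindent{\bf Origin of the ingredients.} Approaching a least model from below is the method of van Emden and Kowalski \cite{vEK76}, and the loop of Section \ref{sec:tract} is an instance of Garg's lattice-linear scheme \cite{Garg20}. Evaluating the negative part of a formula under a fixed interpretation is borrowed, with the name ``reduct'', from answer set programming \cite{GL88,LTT99}. The count $p$ is due to Hustadt, Motik and Sattler \cite{HMS05}.

\medskip
\noindent{\bf Translation to clausal form.} Another natural route to (A) is to name the subformulas according to their polarity \cite{PG86}, pass from regular to classical clauses \cite{BHM99}, and run a Horn-SAT algorithm \cite{DG84}. That route should give a better running time. However, it needs two encodings, their correctness proofs and the correctness of the clausal algorithm. The last of these already requires the invariant of Theorem \ref{th:tract}, which we apply to the NC formula itself.

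\section{Future Work}

We have aimed at brevity rather than speed. Each round of the procedure recomputes the reduct, and maintaining it incrementally is a natural way towards the $O(n\log n)$ bound set as a goal in \cite{Imaz21}. It also remains to be seen whether reducts help in \L ukasiewicz logic, whose strong connectives fall outside Lemma \ref{lem:collapse}.

\section{Conclusion}

The class $\RH$ is tractable because fixing the negative literals of an HNC formula removes all its disjunctions. This observation and one invariant prove part (A) of the Main Theorem. Part (B) follows from two short lemmas on the rules, and the relation to the Horn class from the fact that $+$ distributes over $\max$.

\begin{thebibliography}{99}\small

\bibitem{Alt07} E. Altamirano Carmona. {\em On Non-clausal Horn-like Satisfiability Problems}. Monografies de l'IIIA 31, CSIC, 2007.

\bibitem{AE00} E. Altamirano and G. Escalada-Imaz. Finding tractable formulas in NNF. In {\em Computational Logic (CL 2000)}, Springer, 2000.

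\bibitem{BHM99} B. Beckert, R. H\"ahnle and F. Many\`a. Transformations between signed and classical clause logic. In {\em Proc. ISMVL}, 1999.

\bibitem{BHM00} B. Beckert, R. H\"ahnle and F. Many\`a. The SAT problem of signed CNF formulas. In {\em Labelled Deduction}, Kluwer, 2000.

\bibitem{DEGV01} E. Dantsin, T. Eiter, G. Gottlob and A. Voronkov. Complexity and expressive power of logic programming. {\em ACM Comput. Surv.} 33:374--425, 2001.

\bibitem{DG84} W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. {\em J. Logic Programming} 1:267--284, 1984.

\bibitem{vEK76} M. H. van Emden and R. A. Kowalski. The semantics of predicate logic as a programming language. {\em J. ACM} 23:733--742, 1976.

\bibitem{Garg20} V. K. Garg. Predicate detection to solve combinatorial optimization problems. In {\em Proc. SPAA}, 2020.

\bibitem{GL88} M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. In {\em Proc. ICLP/SLP}, 1988.

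\bibitem{Hahnle96} R. H\"ahnle. Exploiting data dependencies in many-valued logics. {\em J. Applied Non-Classical Logics} 6:49--69, 1996.

\bibitem{HMS05} U. Hustadt, B. Motik and U. Sattler. Data complexity of reasoning in very expressive description logics. In {\em Proc. IJCAI}, 2005.

\bibitem{Imaz21} G. E. Imaz. A first polynomial non-clausal class in many-valued logic. arXiv:2110.12901, 2021. Statement numbers refer to this version.

\bibitem{ImazProp} G. E. Imaz. The Horn non-clausal class and its polynomiality. arXiv:2108.13744, 2021.

\bibitem{ImazPoss} G. E. Imaz. The possibilistic Horn non-clausal knowledge bases. {\em Int. J. Approximate Reasoning} 152:357--389, 2023.

\bibitem{ImazASP} G. E. Imaz. Normal nested answer set programs: syntactics, semantics and logical calculi. arXiv:2412.06407, 2024.

\bibitem{JL76} N. D. Jones and W. T. Laaser. Complete problems for deterministic polynomial time. {\em Theoret. Comput. Sci.} 3:105--117, 1976.

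\bibitem{LTT99} V. Lifschitz, L. R. Tang and H. Turner. Nested expressions in logic programs. {\em Ann. Math. Artif. Intell.} 25:369--389, 1999.

\bibitem{PG86} D. A. Plaisted and S. Greenbaum. A structure-preserving clause form translation. {\em J. Symbolic Comput.} 2:293--304, 1986.

\end{thebibliography}

\end{document}
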